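\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Pathwise accuracy of UBU for every Lipschitz observable,\\ without the strongly Hessian Lipschitz assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paulin and Whalley recovered the $\mathcal{O}(d^{1/4})$ guarantees of the UBU integrator for underdamped Langevin dynamics by assuming that the potential is strongly Hessian Lipschitz. Their local estimates compare the numerical and exact solutions on the same Brownian path, which is the comparison that multilevel and unbiased estimators need. We prove that for each fixed observable this comparison requires no assumption on third derivatives. If the potential is strongly convex with Lipschitz gradient, then the values of any $1$-Lipschitz function on the two solutions differ by $\Ot(h^{2}\sqrt{d}+h)$, uniformly in time, where $h$ is the stepsize. This gives unbiased estimators that cost $\Ot(d^{1/4})$ gradient evaluations per effective sample. No estimate of the distance between the two solutions could give this result. Indeed, we also prove that, even if the Hessian is Lipschitz, every algorithm needs $\widetilde{\Omega}(d^{1/3})$ gradient evaluations to stay within a bounded distance of the exact solution. The main step is to show that the large part of the local error of UBU is a divergence-free field whose stream matrix is small in operator norm.
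\end{abstract}

\section{Introduction}
In \cite{PW}, the authors repair the analysis given by \cite{SSZ} of the UBU discretization of the underdamped Langevin equation
\begin{equation}\label{eq:ULD}
\begin{split}
dv&=-\gamma v\,dt-c\nabla f(x)\,dt+\sqrt{2\gamma c}\,dW(t),\\
dx&=v\,dt.
\end{split}
\end{equation}
Here $\xi=(v,x)\in\RR^{2d}$, and the invariant measure is $\pi^{*}\propto\exp(-f(x)-\frac{1}{2c}\|v\|^{2})$. The repair replaces a Lipschitz condition on the Hessian by a stronger one. This paper determines what the stronger condition is needed for when the numerical and exact solutions share their Brownian motion. Without it, no algorithm can follow the whole state with $d^{1/4}$ gradient evaluations. Nevertheless, UBU follows each Lipschitz function of the state at that cost, up to logarithms, and for this neither condition is needed.

\subsection{Assumptions}
We write $\HH$ for the Hessian of $f$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_{F}$ is the Frobenius norm, and $\|X\|_{L^{p}}=(\EE\|X\|^{p})^{1/p}$. Our upper bounds use only the first of the following assumptions.

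\begin{assumption}\label{a:convex}
$f\in C^{2}(\RR^{d})$, and the eigenvalues of $\HH(x)$ lie in $[m,L]$ for every $x$, where $m>0$.
\end{assumption}

\begin{assumption}[Hessian Lipschitz]\label{a:op}
$\|\HH(x)-\HH(y)\|\le L_{1}\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}[Strongly Hessian Lipschitz]\label{a:strong}
$\|\HH(x)-\HH(y)\|_{F}\le L_{1}^{s}\|x-y\|$ for all $x,y$.
\end{assumption}

For $f\in C^{3}$, the last two assumptions are the bounds on $\|\HH'\|_{\{1\}\{2\}\{3\}}$ and $\|\HH'\|_{\{1,2\}\{3\}}$ used in \cite{PW}. Assumption \ref{a:strong} is due to \cite{CG}.

Throughout we take $\gamma=2$ and $c=1/L$, and we put $\kappa=L/m$. Multiplying $x$ and $v$ by $\sqrt{L}$, we may and do assume
\[
c=L=1,\qquad m=1/\kappa .
\]
In these units, a $1$-Lipschitz function has standard deviation at most $\sqrt{\kappa}$ under $\pi^{*}$. The letter $C$ denotes positive absolute constants, and $\Ot$, $\widetilde{\Omega}$ hide logarithmic factors.

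\subsection{Error in observables}
\begin{definition}
For random vectors $\xi,\xi'\in\RR^{2d}$ on the same probability space, let
\[
\mathcal{D}(\xi,\xi')=\sup\left\{\|g(\xi)-g(\xi')\|_{L^{2}}\ \middle|\ g:\RR^{2d}\to\RR\text{ is $1$-Lipschitz}\right\}.
\]
\end{definition}
The supremum is outside the expectation, so the observable $g$ may depend on the joint law of $\xi$ and $\xi'$, but not on their realization. Kantorovich duality gives
\[
\mathcal{W}_{1}(\mathrm{Law}(\xi),\mathrm{Law}(\xi'))\le\mathcal{D}(\xi,\xi')\le\|\xi-\xi'\|_{L^{2}}.
\]
The Wasserstein distance on the left controls the bias of a Monte Carlo estimator. The variance of a multilevel estimator \citep{Giles,RG} is controlled by $\mathcal{D}$, for a coupling that can be simulated. It is usually estimated by the strong error on the right.

\section{UBU integrator and dimension dependence of the pathwise error}
Let $t_{n}=nh$, $\mathcal{E}(t)=e^{-2t}$ and $\mathcal{F}(t)=(1-e^{-2t})/2$. In our units the UBU iterates $\xi_{n}=(v_{n},x_{n})$ are
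\begin{align}
v_{n+1}&=\mathcal{E}(h)v_{n}-h\mathcal{E}(h/2)\nabla f(y_{n})+2\int_{t_{n}}^{t_{n+1}}\mathcal{E}(t_{n+1}-s)\,dW(s),\label{eq:UBUv}\\
x_{n+1}&=x_{n}+\mathcal{F}(h)v_{n}-h\mathcal{F}(h/2)\nabla f(y_{n})+2\int_{t_{n}}^{t_{n+1}}\mathcal{F}(t_{n+1}-s)\,dW(s),\label{eq:UBUx}\\
y_{n}&=x_{n}+\mathcal{F}(h/2)v_{n}+2\int_{t_{n}}^{t_{n+1/2}}\mathcal{F}(t_{n+1/2}-s)\,dW(s).\label{eq:UBUy}
\end{align}
We denote by $\xi(t)=(v(t),x(t))$ a stationary solution of \eqref{eq:ULD} driven by the same $W$. In the following discussion $\kappa$ is fixed.

Under Assumptions \ref{a:convex} and \ref{a:strong}, the local estimates of \cite{SSZ,PW} lead to an error $\mathcal{O}(h^{2}\sqrt{d})$. Using estimates of this kind for the strong error, \cite{CLPW} constructed unbiased estimators that cost $\mathcal{O}(d^{1/4})$ gradient evaluations per effective sample. With Assumption \ref{a:op} in place of Assumption \ref{a:strong}, the local estimates only give $\mathcal{O}(h^{2}d)$. Under Assumption \ref{a:convex} alone, the randomized midpoint method of \cite{SL} has strong error $\mathcal{O}(h^{3/2}\sqrt{d})$, which corresponds to a cost $d^{1/3}$, and \cite{CLW} proved that this strong error is optimal. To our knowledge, $d^{1/3}$ is also the lowest known cost of making $\mathcal{D}$ small without Assumption \ref{a:strong}.

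More is known about laws. The closest earlier work is \cite{CCLZa}, where the exponential midpoint method, a close relative of UBU, is shown to reach Wasserstein-2 error $\epsilon$ in $\Ot(d^{1/4}\epsilon^{-1/2})$ steps under Assumption \ref{a:convex}. Other samplers achieve smaller powers of $d$ \citep{CCLZb,CCLZc,OAI}. These guarantees concern the distribution of the output, and do not compare it with the solution driven by a given Brownian path.

Our main result, Theorem \ref{thm:main}, implies that under Assumption \ref{a:convex} alone, if $\xi_{0}=\xi(0)$, then
\begin{equation}\label{eq:informal}
\sup_{n\ge0}\ \mathcal{D}(\xi_{n},\xi(t_{n}))=\Ot\big(h^{2}\sqrt{d}+h\big).
\end{equation}
Thus $\Ot(d^{1/4}\epsilon^{-1/2})$ steps per unit time give pathwise accuracy $\epsilon$ for each observable, whenever $d^{-1/2}\le\epsilon\le1$. In contrast, by Theorem \ref{thm:lower} there are potentials satisfying Assumptions \ref{a:convex} and \ref{a:op}, with $\kappa=2$ and $L_{1}=1$, for which UBU with $h\asymp d^{-1/4}$ is at distance $\widetilde{\Omega}(d^{1/8})$ from the exact solution at time one. It is asserted in \cite{PW} that Assumption \ref{a:op} is too weak for $d^{1/4}$ guarantees. We therefore prove this assertion for the strong error of every algorithm, and disprove it, up to logarithms, for the error in observables.

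Sections \ref{sec:taylor} and \ref{sec:divfree} contain the two tools behind \eqref{eq:informal}. They are applied to the local error in Section \ref{sec:local}, and the main theorem follows in Section \ref{sec:main}. Unbiased estimation is treated in Section \ref{sec:unbiased} and the lower bound in Section \ref{sec:lower}.

\subsection{A Taylor formula without third derivatives}\label{sec:taylor}
The role of Assumption \ref{a:strong} is to make the Taylor remainder of $\nabla f$, in a Gaussian direction $\sigma z$, of size $\sigma^{2}\sqrt{d}$. We show that this always holds up to the divergence of a matrix whose operator norm is $\Ot(\sigma^{2})$. Divergences of matrices are taken along rows, $(\dv M)_{i}=\sum_{j}\partial_{j}M_{ij}$.

Let $z,z',z''$ be independent $\mathcal{N}(0,I_{d})$ vectors and let $p\ge2$. We use two known inequalities. For a $C^{1}$ map $\varphi$ into a finite-dimensional normed space, whose derivative has polynomial growth,
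\begin{equation}\label{eq:pisier}
\|\varphi(z)-\EE\varphi(z)\|_{L^{p}}\le\frac{\pi}{2}\|\varphi'(z)[z']\|_{L^{p}};
\end{equation}
see \citet[Theorem 2.2]{Pisier}. For symmetric $d\times d$ matrices $M_{j}$,
\begin{equation}\label{eq:nck}
\Big\|\sum_{j}z_{j}M_{j}\Big\|_{L^{p}}\le C\sqrt{p+\log d}\ \Big\|\sum_{j}M_{j}^{2}\Big\|^{1/2},
\end{equation}
which follows by integrating the tail bound for matrix Gaussian series in \citet[Theorem 4.1]{Tropp}. We write $Q_{t}\varphi(x)=\EE\varphi(x+\sqrt{t}z)$, so that $\partial_{t}Q_{t}=\frac12\Delta Q_{t}$.

\begin{lemma}\label{lem:taylor}
Let $f$ be smooth, with bounded derivatives of every order $\ge2$, and with $\|\HH\|\le1$. There are a smooth vector field $R(x,w)$ and a smooth field of symmetric matrices $S(x,w)$, with derivatives of polynomial growth, such that for all $x,w\in\RR^{d}$
\begin{gather}
\nabla f(x+w)=\nabla f(x)+\HH(x)w+R(x,w)-\dv_{x}S(x,w),\label{eq:taylor}\\
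\|\dv_{w}S(x,w)\|\le2\|w\|.\label{eq:divw}
\end{gather}
Moreover, for all $x\in\RR^{d}$, $0<\sigma\le1$ and $p\ge2$,
\begin{equation}\label{eq:RS}
\|R(x,\sigma z)\|_{L^{p}}\le C\sigma^{2}\sqrt{p(d+p)},\qquad
\|S(x,\sigma z)\|_{L^{p}}\le C\sigma^{2}(p+\log d)\log(e/\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathcal{T}\varphi(x,w)=\varphi(x+w)-\varphi(x)-\varphi'(x)[w]$, and define
\[
\mathcal{M}=\frac12\int_{0}^{1}Q_{t}\HH\,dt,\qquad S=\mathcal{T}\mathcal{M},\qquad R=\mathcal{T}Q_{1}\nabla f .
\]
Since $\dv\HH=\Delta\nabla f$, the heat equation gives $\dv\mathcal{M}=K$, where $K=Q_{1}\nabla f-\nabla f$ is $2$-Lipschitz. Hence
\[
\dv_{x}S=\mathcal{T}K=R-\mathcal{T}\nabla f,\qquad \dv_{w}S(x,w)=K(x+w)-K(x).
\]
This proves \eqref{eq:taylor} and \eqref{eq:divw}.

For a bounded field $M$ of symmetric matrices, $\partial_{j}Q_{t}M(x)=t^{-1/2}\EE[z_{j}M(x+\sqrt{t}z)]$. The $z_{j}$ are orthonormal in $L^{2}$, so Bessel's inequality gives, for every unit vector $u$,
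\begin{equation}\label{eq:bessel}
\sum_{j}\|\partial_{j}Q_{t}M(x)u\|^{2}\le t^{-1}Q_{t}(\|M\|^{2})(x).
\end{equation}
Put $q=p+\log d$. By \eqref{eq:nck}, \eqref{eq:bessel} and Jensen's inequality,
\[
\EE\|(Q_{t}M)'(x)[z]\|^{p}\le(Cq/t)^{p/2}\,Q_{t}(\|M\|^{p})(x).
\]
We apply this first to $M=\HH$. We then apply it at time $t/2$ to $M=(Q_{t/2}\HH)'[z']$, conditionally on $z'$, and average over $z'$. This gives, for every $x$,
\begin{equation}\label{eq:chaos}
\|(Q_{t}\HH)'(x)[z']\|_{L^{p}}\le C\sqrt{q/t},\qquad\|(Q_{t}\HH)''(x)[z',z'']\|_{L^{p}}\le Cq/t .
\end{equation}

To estimate $S$, split $\mathcal{M}=\mathcal{M}_{0}+\mathcal{M}_{1}$ into the integrals over $[0,\sigma^{2}]$ and $[\sigma^{2},1]$. For the first part,
\[
\|\mathcal{T}\mathcal{M}_{0}(x,\sigma z)\|_{L^{p}}\le\frac12\int_{0}^{\sigma^{2}}\big(2+C\sigma\sqrt{q/t}\big)dt\le C\sigma^{2}\sqrt{q}.
\]
The mean of $\mathcal{T}\mathcal{M}_{1}(x,\sigma z)$ is $E(x)$, where
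\[
E=Q_{\sigma^{2}}\mathcal{M}_{1}-\mathcal{M}_{1}=\frac12\int_{1}^{1+\sigma^{2}}Q_{t}\HH\,dt-\frac12\int_{\sigma^{2}}^{2\sigma^{2}}Q_{t}\HH\,dt .
\]
Its derivative with respect to $z$ in the direction $z'$ is $\sigma(\mathcal{M}_{1}'(x+\sigma z)-\mathcal{M}_{1}'(x))[z']$, whose mean over $z$ is $\sigma E'(x)[z']$. Two applications of \eqref{eq:pisier}, followed by \eqref{eq:chaos}, give
\begin{align*}
\|\mathcal{T}\mathcal{M}_{1}(x,\sigma z)\|_{L^{p}}
&\le\|E(x)\|+C\sigma\|E'(x)[z']\|_{L^{p}}+C\sigma^{2}\|\mathcal{M}_{1}''(x+\sigma z)[z',z'']\|_{L^{p}}\\
&\le\sigma^{2}+C\sigma^{2}\sqrt{q}+C\sigma^{2}q\int_{\sigma^{2}}^{1}\frac{dt}{t}.
\end{align*}
This proves the bound on $S$.

Finally, third derivatives are symmetric, so \eqref{eq:bessel} implies $\|(Q_{1}\HH)'(x)[u]\|_{F}\le\|u\|$. That is, $Q_{1}f$ satisfies Assumption \ref{a:strong} with constant $1$. Using \eqref{eq:pisier} and the Gaussian moment bound $\|Mz'\|_{L^{p}}\le C\sqrt{p}\|M\|_{F}$, we obtain
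\[
\|R(x,\sigma z)-\EE R(x,\sigma z)\|_{L^{p}}\le C\sigma\|(Q_{1}\HH(x+\sigma z)-Q_{1}\HH(x))z'\|_{L^{p}}\le C\sigma^{2}\sqrt{p(d+p)}.
\]
The mean is $\frac12\int_{1}^{1+\sigma^{2}}\Delta Q_{t}\nabla f(x)\,dt$. Its norm is at most $\sigma^{2}\sqrt{d}/2$, because $\Delta Q_{t}\nabla f(x)=t^{-1/2}\EE[\HH(x+\sqrt{t}z)z]$.
\end{proof}

\subsection{Divergence-free fields}\label{sec:divfree}
Integrating the term $\dv_{x}S$ by parts would produce second derivatives of the observable, which we do not control. They cancel if $S$ is first completed to an antisymmetric matrix. This use of a stream matrix is classical in homogenization; see \cite{JKO}.

\begin{lemma}\label{lem:divfree}
Let $\mu\propto e^{-U}$ be a probability measure on $\RR^{n}$, with $U$ strongly convex and $\nabla U$ Lipschitz. Let $A$ be a $C^{1}$ field of antisymmetric matrices, and put $b=\dv A-A\nabla U$. Let $G\in C^{2}(\RR^{n};\RR^{k})$ and $\Theta\in C^{1}(\RR^{n};\RR^{k})$, and suppose that $A'$, $G''$ and $\Theta'$ have polynomial growth. Then
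\[
\left|\int\langle\Theta,G'b\rangle\,d\mu\right|\le k\int\|A\|\,\|G'\|\,\|\Theta'\|\,d\mu .
\]
\end{lemma}

\begin{proof}
Since $b_{i}e^{-U}=\sum_{j}\partial_{j}(A_{ij}e^{-U})$, the integral on the left equals
\[
-\sum_{a,i,j}\int A_{ij}\big(\partial_{j}\Theta_{a}\,\partial_{i}G_{a}+\Theta_{a}\,\partial_{i}\partial_{j}G_{a}\big)d\mu=-\int\mathrm{Tr}\big(G'A(\Theta')^{T}\big)d\mu,
\]
where the second derivatives cancel by antisymmetry. The trace is that of a $k\times k$ matrix, so its absolute value is at most $k$ times the operator norm.
\end{proof}

\section{Non-asymptotic guarantees for UBU}
Let $\psi_{h}(\cdot,t_{n})$ be the UBU step from time $t_{n}$, and $\phi_{h}(\cdot,t_{n})$ the exact flow over the same interval. Contraction in the norm $\|(v,x)\|_{P}^{2}=\|v\|^{2}+2\langle v,x\rangle+2\|x\|^{2}$ is due to \cite{SSZ}. We include a proof for our parameters, so that the range of $h$ is explicit.

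\begin{lemma}\label{lem:contraction}
Under Assumption \ref{a:convex}, for $h\le1/2$ and every Brownian path, $\psi_{h}$ and $\phi_{h}$ are Lipschitz for $\|\cdot\|_{P}$ with constant $\varrho=1-h/(4\kappa)$. A composition of $n$ such maps is $3\varrho^{n}$-Lipschitz for the Euclidean norm.
\end{lemma}

\begin{proof}
For the difference $(v,x)$ of two solutions, put $z_{1}=(2x+v)/\sqrt2$ and $z_{2}=v/\sqrt2$, so that $\|(v,x)\|_{P}^{2}=\|z_{1}\|^{2}+\|z_{2}\|^{2}$. A difference of gradients is the difference of the positions multiplied by a symmetric matrix $\bar{\HH}$ with spectrum in $[m,1]$. Along the exact flow,
\[
\frac{d}{dt}\big(\|z_{1}\|^{2}+\|z_{2}\|^{2}\big)=-\langle z_{1},\bar{\HH}z_{1}\rangle+\langle z_{2},\bar{\HH}z_{2}\rangle-4\|z_{2}\|^{2}\le-m\big(\|z_{1}\|^{2}+\|z_{2}\|^{2}\big),
\]
and $e^{-mh/2}\le\varrho$. On an eigenspace of $\bar{\HH}$ with eigenvalue $\lambda$, a UBU step acts on $(z_{1},z_{2})$ by
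\[
\begin{pmatrix}1-a&a\eta\\-a\eta&(1+a)\eta^{2}\end{pmatrix},\qquad a=\frac{h\lambda}{2}\le\frac14,\qquad\eta=e^{-h},\qquad \eta^{2}\le\frac{1}{1+4a}.
\]
Changing the sign of the second row gives a symmetric matrix $M$ with the same norm. Each of the matrices $(1-a/2)I\pm M$ has one diagonal entry at least $a/2$, the other at least $7/8$, and off-diagonal entries at most $a$ in absolute value. Both are therefore positive definite, and $\|M\|\le1-a/2\le\varrho$. The last claim holds because the quadratic form $\|\cdot\|_{P}^{2}$ has eigenvalues $(3\pm\sqrt5)/2$.
\end{proof}

Integration by parts gives $\EE_{\pi^{*}}\|\nabla f\|^{p}\le(d+p-2)\EE_{\pi^{*}}\|\nabla f\|^{p-2}$, and likewise for $v$. Therefore, for $p\ge2$,
\begin{equation}\label{eq:moments}
\|\nabla f(x(t))\|_{L^{p}}\le\sqrt{d+p},\qquad\|v(t)\|_{L^{p}}\le\sqrt{d+p}.
\end{equation}
Integrating \eqref{eq:ULD} twice, with $W(0)=0$, we deduce that
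\begin{equation}\label{eq:flight}
\|x(s)-x(0)-sv(0)-Y_{s}\|_{L^{p}}\le Cs^{2}\sqrt{d+p},\qquad Y_{s}=2\int_{0}^{s}W(r)\,dr\sim\mathcal{N}\big(0,\tfrac43s^{3}I_{d}\big).
\end{equation}
The logarithmic factor in our estimates will be
\[
\ell=(p+\log d)\log(1/h).
\]

\subsection{The local error of UBU: Removing the divergence-free part}\label{sec:local}
Under Assumption \ref{a:convex}, the direct bound on the local error is $\mathcal{O}(h^{2}\sqrt{d})$. The next proposition shows that its effect on the error in an observable is smaller. Viewing the local error from the end of the step and interpolating along it are ideas used for Wasserstein estimates in \cite{CCLZa}, together with bounds in a negative Sobolev norm. Here the exact solution has to be kept in the comparison, through the function $\Gamma$. This is made possible by Lemma \ref{lem:divfree} and the operator norm bound in Lemma \ref{lem:taylor}.

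\begin{proposition}\label{prop:local}
Let Assumption \ref{a:convex} hold, and let $h\le1/2$ and $p\ge2$. For all $1$-Lipschitz maps $G,\Gamma:\RR^{2d}\to\RR^{k}$,
\[
\big\|G(\psi_{h}(\xi(0),0))-\Gamma(\xi(h))\big\|_{L^{p}}\le\Big(\big\|G(\xi(h))-\Gamma(\xi(h))\big\|_{L^{p}}^{2}+C\ell pkh^{3}\Big)^{1/2}+C\ell h^{3}\sqrt{d+p}.
\]
\end{proposition}

\begin{proof}
Replacing $f,G,\Gamma$ by $Q_{\delta}f,Q_{\delta}G,Q_{\delta}\Gamma$ preserves the hypotheses. As $\delta\to0$, these functions and $\nabla Q_{\delta}f$ converge uniformly. The maps $\psi_{h}$ and $\phi_{h}$ then converge uniformly, and the ratio of the invariant densities tends uniformly to one. We may thus assume that $\nabla f$, $G$ and $\Gamma$ are smooth with bounded derivatives of every positive order.

\medskip\noindent\emph{First step: reduction to a quadrature error.}
Let $\nu$ be Lebesgue measure on $[0,h]$ minus $h\delta_{h/2}$. It has total variation $2h$ and annihilates affine functions. Subtract the variation of constants formula for \eqref{eq:ULD} from \eqref{eq:UBUv} and \eqref{eq:UBUx}. With $\beta(s)=\mathcal{E}(h-s)$ for the velocity and $\beta(s)=\mathcal{F}(h-s)$ for the position, the components of $\psi_{h}(\xi(0),0)-\xi(h)$ are
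\begin{multline*}
\int_{0}^{h}\beta(s)\big[\nabla f(x(s))-\nabla f(x(h/2))\big]ds+\Big(\int\beta\,d\nu\Big)\nabla f(x(h/2))\\
+h\beta(h/2)\big[\nabla f(x(h/2))-\nabla f(y_{0})\big].
\end{multline*}
By \eqref{eq:moments} and \eqref{eq:UBUy}, the two square brackets have $L^{p}$ norms at most $h\sqrt{d+p}$ and $h^{2}\sqrt{d+p}$, respectively. Also $|\int\beta\,d\nu|\le Ch^{3}$, $|\mathcal{E}(h-s)-1|\le2h$ and $0\le\mathcal{F}(h-s)\le h$. Hence
\begin{equation}\label{eq:quadrature}
\big\|\psi_{h}(\xi(0),0)-(v(h)+e_{0},x(h))\big\|_{L^{p}}\le Ch^{3}\sqrt{d+p},\qquad e_{0}=\int\nabla f(x(s))\,\nu(ds).
\end{equation}

\medskip\noindent\emph{Second step: time reversal.}
The stationary process is reversible up to the sign of the velocity: on $[0,h]$, the process $(-v(h-s),x(h-s))$ has the same law as $(v(s),x(s))$; see \citet[Section 2.2]{LRS}. Since $\nu$ is symmetric about $h/2$, the triple $(v(h),x(h),e_{0})$ has the law of $(-v,x,e_{0})$, where from now on $(v,x)=\xi(0)$. Define
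\[
w_{s}=sv+Y_{s},\qquad e=\int\nabla f(x+w_{s})\,\nu(ds).
\]
Then $\|e\|_{L^{p}}\le Ch^{2}\sqrt{d+p}$, and \eqref{eq:flight} gives $\|e-e_{0}\|_{L^{p}}\le Ch^{3}\sqrt{d+p}$. We absorb the reflection $v\mapsto-v$ into $G$ and $\Gamma$, and put
\[
G_{\lambda}=G(v-\lambda e,x),\qquad\Phi_{\lambda}=G_{\lambda}-\Gamma(v,x),\qquad D(\lambda)=\|\Phi_{\lambda}\|_{L^{p}},\qquad 0\le\lambda\le1 .
\]
By \eqref{eq:quadrature}, it is enough to prove
\begin{equation}\label{eq:goal}
D(1)\le\big(D(0)^{2}+C\ell pkh^{3}\big)^{1/2}+C\ell h^{3}\sqrt{d+p}.
\end{equation}

\medskip\noindent\emph{Third step: the stream matrix.}
Let $\zeta=h^{-1}\int Y_{s}\,\nu(ds)$. By Brownian scaling, $\zeta\sim\mathcal{N}(0,\tau^{2}I_{d})$, where $\tau^{2}/h^{3}$ is a positive absolute constant. Gaussian regression gives $Y_{s}=c_{s}\zeta+Y_{s}^{\perp}$, with scalars $|c_{s}|\le C$ and a process $Y^{\perp}$ independent of $(v,x,\zeta)$. Conditionally on $Y^{\perp}$, we regard all quantities as functions of $(v,x,\zeta)\in\RR^{3d}$, whose law is proportional to $e^{-U}$ with
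\[
U=\frac{\|v\|^{2}}{2}+f(x)+\frac{\|\zeta\|^{2}}{2\tau^{2}}.
\]
The Jacobians of the local error satisfy
\begin{equation}\label{eq:lip}
\|\partial_{v}e\|\le2h^{2},\qquad\|\partial_{x}e\|\le2h,\qquad\|\partial_{\zeta}e\|\le Ch .
\end{equation}
Since $\nu$ annihilates affine functions, \eqref{eq:taylor} gives
\[
e=h\HH(x)\zeta+\int R(x,w_{s})\,\nu(ds)-\dv_{x}B,\qquad B=\int S(x,w_{s})\,\nu(ds).
\]
Consider the antisymmetric matrix
\[
A=\begin{pmatrix}0&-B&-h\tau^{2}\HH(x)\\B&0&0\\h\tau^{2}\HH(x)&0&0\end{pmatrix}
\]
and the field $b=\dv A-A\nabla U$. Then $(e,0,0)=b+r$, where
\[
b=\begin{pmatrix}-\dv_{x}B+B\nabla f(x)+h\HH(x)\zeta\\ \dv_{v}B-Bv\\-h\tau^{2}\HH(x)v\end{pmatrix},\qquad
r=\begin{pmatrix}\int R(x,w_{s})\,\nu(ds)-B\nabla f(x)\\Bv-\dv_{v}B\\h\tau^{2}\HH(x)v\end{pmatrix}.
\]

We estimate $A$ and $r$ without conditioning. Each $w_{s}$ is independent of $x$ and has law $\mathcal{N}(0,\sigma_{s}^{2}I_{d})$, with $\sigma_{s}\le2h\le1$. Thus \eqref{eq:RS} gives
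\[
\|B\|_{L^{2p}}\le C\ell h^{3},\qquad\Big\|\int R(x,w_{s})\,\nu(ds)\Big\|_{L^{p}}\le Ch^{3}\sqrt{p(d+p)}.
\]
By \eqref{eq:divw}, $\dv_{v}B=\int s\dv_{w}S(x,w_{s})\,\nu(ds)$ has $L^{p}$ norm at most $Ch^{3}\sqrt{d+p}$. For $B\nabla f(x)$ and $Bv$ we use the Cauchy--Schwarz inequality and \eqref{eq:moments}. Altogether,
\begin{equation}\label{eq:Ar}
\|A\|_{L^{p}}\le C\ell h^{3},\qquad\|r\|_{L^{p}}\le C\ell h^{3}\sqrt{d+p}.
\end{equation}

\medskip\noindent\emph{Fourth step: interpolation.}
Put $\Theta=\|\Phi_{\lambda}\|^{p-2}\Phi_{\lambda}$, and let primes denote Jacobians with respect to $(v,x,\zeta)$. By \eqref{eq:lip}, $\|G_{\lambda}'\|\le C$ and $\|\Theta'\|\le Cp\|\Phi_{\lambda}\|^{p-2}$. The chain rule gives
\[
\partial_{\lambda}G_{\lambda}=-(\partial_{v}G)(v-\lambda e,x)\,e,\qquad
G_{\lambda}'\,(b+r)=(\partial_{v}G)(v-\lambda e,x)\,(I-\lambda\partial_{v}e)\,e .
\]
Hence $\|\partial_{\lambda}G_{\lambda}+G_{\lambda}'b\|\le C\|r\|+2h^{2}\|e\|$. We apply Lemma \ref{lem:divfree} conditionally on $Y^{\perp}$, and then use H\"older's inequality and \eqref{eq:Ar}:
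\begin{align*}
\frac1p\frac{d}{d\lambda}D^{p}=\EE\langle\Theta,\partial_{\lambda}G_{\lambda}\rangle
&\le Cpk\,\EE\big[\|A\|\,\|\Phi_{\lambda}\|^{p-2}\big]+C\,\EE\big[(\|r\|+h^{2}\|e\|)\|\Phi_{\lambda}\|^{p-1}\big]\\
&\le C\ell pkh^{3}D^{p-2}+C\ell h^{3}\sqrt{d+p}\,D^{p-1}.
\end{align*}
The function $D$ is Lipschitz, so for almost every $\lambda$
\[
\frac{d}{d\lambda}D^{2}\le C\ell pkh^{3}+C\ell h^{3}\sqrt{d+p}\,D .
\]
Its maximum $D_{*}$ on $[0,1]$ therefore satisfies $D_{*}^{2}\le D(0)^{2}+C\ell pkh^{3}+C\ell h^{3}\sqrt{d+p}\,D_{*}$. Solving this quadratic inequality gives \eqref{eq:goal}.
\end{proof}

\subsection{The main theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption \ref{a:convex}, and let $h\le1/2$, $p\ge2$ and $\ell=(p+\log d)\log(1/h)$. Let $\xi(t)$ be a stationary solution of \eqref{eq:ULD}, and let $\xi_{n}$ be the UBU iterates driven by the same Brownian motion. For every $1$-Lipschitz $g:\RR^{2d}\to\RR^{k}$ and every $n\ge0$,
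\[
\|g(\xi_{n})-g(\xi(t_{n}))\|_{L^{p}}\le3\Big(1-\frac{h}{4\kappa}\Big)^{n}\|\xi_{0}-\xi(0)\|_{L^{p}}+C\kappa\ell\,h^{2}\sqrt{d+p}+C\sqrt{\kappa\ell pk}\;h .
\]
\end{theorem}

\begin{proof}
For $0\le j\le n$, let $\eta_{j}$ be the state at time $t_{n}$ obtained by following the exact solution up to $t_{j}$ and UBU afterwards. Put $D_{j}=\|g(\eta_{j})-g(\xi(t_{n}))\|_{L^{p}}$, so that $D_{n}=0$. By Lemma \ref{lem:contraction}, $\|\xi_{n}-\eta_{0}\|\le3\varrho^{n}\|\xi_{0}-\xi(0)\|$. It remains to bound $D_{0}$.

Fix $j<n$. Let $G$ be $g$ composed with the UBU steps from $t_{j+1}$ to $t_{n}$, and let $\Gamma$ be $g$ composed with the exact flow over that interval. Then
\[
g(\eta_{j})=G(\psi_{h}(\xi(t_{j}),t_{j})),\qquad g(\eta_{j+1})=G(\xi(t_{j+1})),\qquad g(\xi(t_{n}))=\Gamma(\xi(t_{j+1})).
\]
Both maps are Lipschitz with constant $\Lambda_{j}=3\varrho^{n-j-1}$. They depend only on the increments of $W$ after $t_{j+1}$, which are independent of $\xi(t_{j})$ and of the increments on $[t_{j},t_{j+1}]$. We condition on the later increments and apply Proposition \ref{prop:local} to $G/\Lambda_{j}$ and $\Gamma/\Lambda_{j}$. Taking $L^{p}$ norms, and using Minkowski's inequality in $L^{p}$ and $L^{p/2}$, gives
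\[
D_{j}\le\big(D_{j+1}^{2}+C\Lambda_{j}^{2}\ell pkh^{3}\big)^{1/2}+C\Lambda_{j}\ell h^{3}\sqrt{d+p}.
\]
For nonnegative numbers, $\sqrt{(\sqrt{a_{1}}+a_{2})^{2}+a_{3}}\le\sqrt{a_{1}+a_{3}}+a_{2}$. Backward induction on $j$ thus yields
\[
D_{0}\le\Big(C\ell pkh^{3}\sum_{j<n}\Lambda_{j}^{2}\Big)^{1/2}+C\ell h^{3}\sqrt{d+p}\sum_{j<n}\Lambda_{j}.
\]
Both sums are at most $36\kappa/h$.
\end{proof}

Since $p$ is arbitrary, many observables can be followed at once along a whole trajectory. Given $J$ observables, $n$ steps and $\delta\in(0,1)$, take $p=\max\{2,\log(Jn/\delta)\}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all $Jn$ errors are at most three times their bounds in Theorem \ref{thm:main}.

The term $h^{2}\sqrt{d}$ cannot be improved. For $f(x)=\|x\|^{2}/2$, the invariant law of UBU is a centered Gaussian, and the $2\times2$ Lyapunov equation for each coordinate gives the position variance $1-h^{2}/6+\mathcal{O}(h^{3})$. For small $h$, the observable $g=\|x\|$ then has asymptotic bias at least $h^{2}\sqrt{d}/C$. At fixed $\kappa$ and $p$, the theorem is therefore sharp up to logarithms when $h\ge\sqrt{k/d}$. We do not claim that the logarithms or the last term are optimal.

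\subsection{Unbiased estimation}\label{sec:unbiased}
We now use the randomized telescoping sum of \cite{RG}, with UBU levels whose burn-in times increase as in \cite{CLPW}. The construction is theirs; what is new is the variance bound under Assumption \ref{a:convex} alone.

Fix $0<\epsilon\le1$. Let $h_{0}$ be the largest number in $(0,1/2]$ such that
\[
(2+\log d)\log(1/h_{0})\,h_{0}^{2}\le\min\big\{\epsilon/\sqrt{\kappa d},\ \epsilon^{2}\big\},
\]
and let $T_{0}$ be the smallest multiple of $h_{0}$ that is at least $4\kappa\log(2\sqrt{d}/\epsilon)$. Let $x^{*}$ be the minimizer of $f$. For $l\ge0$, let $\xi^{(l)}$ be the state at time $0$ of UBU with stepsize $2^{-l}h_{0}$, started from $(0,x^{*})$ at time $-(l+1)T_{0}$. All levels use the same two-sided Brownian motion. Draw an independent integer $\mathsf{L}$ with $\mathbb{P}(\mathsf{L}\ge l)=2^{-3l/2}$, and set
\[
\hat g=g(\xi^{(0)})+\sum_{l=1}^{\mathsf{L}}2^{3l/2}\big(g(\xi^{(l)})-g(\xi^{(l-1)})\big).
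\]

\begin{corollary}\label{cor:unbiased}
Under Assumption \ref{a:convex}, for every $1$-Lipschitz $g:\RR^{2d}\to\RR$,
\[
\EE\hat g=\int g\,d\pi^{*},\qquad\mathrm{Var}(\hat g)^{1/2}\le\mathrm{Var}_{\pi^{*}}(g)^{1/2}+C\epsilon\sqrt{\kappa}.
\]
Given $x^{*}$, the expected number of gradient evaluations is $\Ot(\kappa^{5/4}d^{1/4}\epsilon^{-1/2}+\kappa\epsilon^{-1})$.
\end{corollary}

\begin{proof}
Let $\xi(t)$, $t\in\RR$, be the stationary solution driven by the same Brownian motion. Since $\EE_{\pi^{*}}\langle x-x^{*},\nabla f(x)\rangle=d$, we have $\|\xi(t)-(0,x^{*})\|_{L^{2}}^{2}\le2\kappa d$. Also $\log(2^{l}/h_{0})\le(l+1)\log(1/h_{0})$. Theorem \ref{thm:main} with $p=2$ therefore gives
\[
\|g(\xi^{(l)})-g(\xi(0))\|_{L^{2}}\le C\epsilon\sqrt{\kappa}\,(l+1)2^{-l}.
\]
The $l$-th term of $\hat g$, including the indicator of $\{\mathsf{L}\ge l\}$, has $L^{2}$ norm at most $C\epsilon\sqrt{\kappa}(l+1)2^{-l/4}$. The series thus converges in $L^{2}$, its expectation telescopes to $\int g\,d\pi^{*}$, and $\|\hat g-g(\xi(0))\|_{L^{2}}\le C\epsilon\sqrt{\kappa}$. The expected cost is $\sum_{l\ge0}2^{-3l/2}(l+1)2^{l}T_{0}/h_{0}\le CT_{0}/h_{0}$.
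\end{proof}

\section{A lower bound for the strong error under a Lipschitz Hessian}\label{sec:lower}
We now show that no strong error estimate, for any integrator, gives the dimension dependence of Theorem \ref{thm:main}, even under Assumption \ref{a:op}.

An \emph{algorithm with $N$ gradient evaluations} receives $\xi(0)\sim\pi^{*}$, the whole path $W$ and an independent random seed. It evaluates $\nabla f$ at $N$ points, each a measurable function of these inputs and of the earlier values. It then returns an approximation $\hat x$ of $x(1)$, which is a measurable function of everything it has seen.

\cite{CLW} proved the lower bound $\sqrt{d}N^{-3/2}$ under Assumption \ref{a:convex}, for a start at the minimizer, by perturbing the force with small one-dimensional bumps. Such perturbations have $L_{1}$ of order $N$. We place similar bumps, with random amplitudes, along all the diagonals of the cube. Cancellation then reduces $L_{1}$ by a factor $\sqrt{d}$. The error is bounded below by the integration by parts that underlies the van Trees inequality \citep{GL}.

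\begin{theorem}\label{thm:lower}
Let $d,N\ge1$ and $L_{1}>0$. For every algorithm with $N$ gradient evaluations, there is a smooth $f$ satisfying Assumption \ref{a:convex} with $m=1/2$, $L=1$, and Assumption \ref{a:op} with constant $L_{1}$, such that
\[
\|\hat x-x(1)\|_{L^{2}}\ge\frac{\sqrt{d}}{CN^{3/2}\sqrt{\log(2N)}}\min\Big\{1,\frac{L_{1}\sqrt{d}}{N}\Big\}.
\]
In particular, if $L_{1}\ge d^{-1/6}$, then an error of at most $1$ for all such $f$ requires $N\ge C^{-1}(d/\log(2d))^{1/3}$.
\end{theorem}

\begin{proof}
\emph{First step: the potentials.}
Let $t_{*}\in(0,1/2]$ be an absolute constant, fixed in the third step, and put $\omega=\lceil24/t_{*}\rceil N$. Let $\varphi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\varphi'\le2$. Let $\mathcal{U}=\{\pm d^{-1/2}\}^{d}$ and $M=2^{d}$. We use indices $\alpha=(u,l)$, with $u\in\mathcal{U}$ and integers $-6\omega\le l<6\omega$, and write $u_{\alpha}=u$. There are $J=12\omega M$ indices, and $\sum_{\alpha}u_{\alpha}u_{\alpha}^{T}=(J/d)I_{d}$. For $\theta\in\RR^{J}$ and $0<\delta\le1$, define
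\[
f_{\theta}(x)=\frac38\|x\|^{2}+a\sum_{u,l}\theta_{u,l}\,\varphi(\omega\langle u,x\rangle-l),\qquad a=\frac{\delta}{\omega^{2}}\sqrt{\frac dM}.
\]
For $j=2,3$, the $j$-th derivative of the perturbation along a unit vector $w$ is $\delta d^{-1/2}(\omega/\sqrt{d})^{j-2}X^{j}_{x,w}$, where
\[
X^{j}_{x,w}=M^{-1/2}\sum_{u,l}\theta_{u,l}\,\varphi^{(j)}(\omega\langle u,x\rangle-l)\big(\sqrt{d}\langle u,w\rangle\big)^{j}.
\]
Let $\|\theta\|_{*}=\sup_{j,x,w}|X^{j}_{x,w}|$, and suppose for the moment that $\theta$ is standard Gaussian.

The map $y\mapsto(\varphi^{(j)}(\omega y-l))_{l}$ has Euclidean norm at most $C$ and is $C\omega$-Lipschitz. It depends only on the projection $[y]$ of $y$ onto $[-6,6]$. By the Khintchine and H\"older inequalities, $X^{j}_{x,w}$ has variance at most $C$, so $\|\cdot\|_{*}$ is $C$-Lipschitz, and
\[
\|X^{j}_{x,w}-X^{j}_{x',w'}\|_{L^{2}}\le C\|w-w'\|+C\omega\Big(M^{-1}\sum_{u}\big|[\langle u,x\rangle]-[\langle u,x'\rangle]\big|^{4}\Big)^{1/4}.
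\]
The functions $u\mapsto[\langle u,x\rangle]$, $x\in\RR^{d}$, form a bounded VC-subgraph class of index at most $d+2$. For $\eta<1$, its $\eta$-covering number in $L^{4}$ of any probability measure is at most $(C/\eta)^{Cd}$ \citep[Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]{VW}. Dudley's entropy bound now gives
\[
\EE\|\theta\|_{*}\le r_{*}:=C\sqrt{d\log\omega}.
\]

Let $\chi(\theta)=\min\{1,(3-\|\theta\|_{*}/r_{*})_{+}\}$. It is $C$-Lipschitz, and equals $1$ on a set of Gaussian measure at least $1/2$. From now on, $\theta$ has density proportional to $\chi(\theta)^{2}e^{-\|\theta\|^{2}/2}$. Then
\begin{equation}\label{eq:cutoff}
\EE\big[\|\nabla\chi\|^{2}/\chi^{2}\big]\le C,\qquad\|\theta\|_{*}\le3r_{*}\quad\text{almost surely}.
\end{equation}
Choose $\delta=C^{-1}\min\{1,L_{1}\sqrt{d}/\omega\}/\sqrt{\log\omega}$ with $C$ large. The Hessian of the perturbation then has norm at most $1/4$. By polarization, its third derivative has operator norm at most $L_{1}$. Thus $f_{\theta}$ satisfies the assumptions almost surely. It suffices to bound from below the mean square error averaged over $\theta$, which we may assume is finite.

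\medskip\noindent\emph{Second step: integration by parts.}
Given $\theta$, the initial state has the invariant density $\pi^{*}_{\theta}$ associated with $f_{\theta}$. We regard all quantities as functions of $\theta$, $\xi(0)$, $W$ and the seed, and write $\partial_{\alpha}=\partial/\partial\theta_{\alpha}$.

For $\alpha=(u,l)$, let $I_{\alpha}$ be the indicator that no evaluation point $y$ has $\omega\langle u,y\rangle\in(l,l+1)$. If $I_{\alpha}=1$, then changing $\theta_{\alpha}$ leaves the entire run of the algorithm unchanged. Hence $I_{\alpha}$ does not depend on $\theta_{\alpha}$, and on $\{I_{\alpha}=1\}$ neither $\hat x$ nor any $I_{\beta}$ depends on $\theta_{\alpha}$. Define
\[
\Sigma_{0}=\sum_{\alpha}I_{\alpha}\theta_{\alpha}u_{\alpha},\qquad
\Sigma_{1}=\sum_{\alpha}I_{\alpha}\Big(\frac{2\partial_{\alpha}\chi}{\chi}+\partial_{\alpha}\log\pi^{*}_{\theta}(\xi(0))\Big)u_{\alpha}.
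\]
For $V=\Sigma_{0}$ and for $V=\hat x-x(1)$, integration by parts in each $\theta_{\alpha}$, against the joint density of $(\theta,\xi(0))$, gives
\begin{equation}\label{eq:vantrees}
\sum_{\alpha}\EE\big[I_{\alpha}\langle u_{\alpha},\partial_{\alpha}V\rangle\big]=\EE\langle V,\Sigma_{0}-\Sigma_{1}\rangle .
\end{equation}
Since $0\le\varphi\le1$, we have $|\partial_{\alpha}\log\pi^{*}_{\theta}|\le a$. Together with \eqref{eq:cutoff} and $a^{2}J\le12d$, this gives
\[
\|\Sigma_{1}\|_{L^{2}}\le\sqrt{J/d}\,\big(C+a\sqrt{J}\big)\le C\sqrt{J}.
\]
For $V=\Sigma_{0}$, the left side of \eqref{eq:vantrees} is at most $J$, so $\|\Sigma_{0}\|_{L^{2}}\le C\sqrt{J}$. Taking $V=\hat x-x(1)$, we conclude that
\begin{equation}\label{eq:risk}
C\sqrt{J}\,\|\hat x-x(1)\|_{L^{2}}\ge-\sum_{\alpha}\EE\big[I_{\alpha}\langle u_{\alpha},\partial_{\alpha}x(1)\rangle\big].
\end{equation}

\medskip\noindent\emph{Third step: the influence of the unseen coefficients.}
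For $t\le s\le1$, the matrix $Z_{t}(s)=\partial x(s)/\partial v(t)$ solves
\[
Z_{t}(s)=\mathcal{F}(s-t)I_{d}-\int_{t}^{s}\mathcal{F}(s-r)\HH(x(r))Z_{t}(r)\,dr .
\]
As $\int_{0}^{1}\mathcal{F}\le1/3$, we have $\sup_{s}\|Z_{t}(s)\|\le\frac32\mathcal{F}(1-t)$, and therefore $\langle u,Z_{t}(1)u\rangle\ge\frac12\mathcal{F}(1-t)$ for unit $u$. By variation of constants,
\[
\partial_{u,l}\,x(1)=-a\omega\int_{0}^{1}\varphi'(\omega\langle u,x(t)\rangle-l)\,Z_{t}(1)u\,dt .
\]
Now let $u$ be uniform on $\mathcal{U}$ and independent of everything else. Put $y(t)=\langle u,x(t)\rangle$ and $\rho(y)=\sum_{l}I_{u,l}\varphi'(\omega y-l)\in[0,2]$. The right side of \eqref{eq:risk} is at least
\begin{equation}\label{eq:occupation}
C^{-1}a\omega M\ \EE\int_{0}^{t_{*}}\rho(y(t))\,dt .
\end{equation}

By stationarity, $\dot y(t)\sim\mathcal{N}(0,1)$. Since $\nabla f_{\theta}(0)=0$, we have $\EE\|x(0)\|^{2}\le2d$, so $\EE y(0)^{2}\le2$. By \eqref{eq:flight}, $\EE|y(t_{*})-y(0)-t_{*}\dot y(0)|^{2}\le Ct_{*}^{3}$. Consider the four events
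\[
|\dot y(0)|\ge\frac12,\qquad|y(t_{*})-y(0)-t_{*}\dot y(0)|\le\frac{t_{*}}{4},\qquad|y(0)|\le5,\qquad\int_{0}^{t_{*}}\dot y^{2}\,dt\le10t_{*}.
\]
The first has probability at least $0.6$. If $t_{*}$ is a small enough absolute constant, Markov's inequality shows that each of the others has probability at least $0.9$. All four thus hold with probability at least $0.3$.

When they hold, $y$ sweeps an interval of length $t_{*}/4$ inside $[-6,6]$. This interval contains at least $\omega t_{*}/4-2$ cells $(l/\omega,(l+1)/\omega)$, and at most $N$ of them have $I_{u,l}=0$. At least $\omega t_{*}/8$ cells remain, and $\rho$ has integral $1/\omega$ over each. By the Cauchy--Schwarz inequality,
\[
\Big(\frac{t_{*}}{8}\Big)^{2}\le\Big(\int_{0}^{t_{*}}\rho(y)|\dot y|\,dt\Big)^{2}\le20t_{*}\int_{0}^{t_{*}}\rho(y)\,dt .
\]
The expectation in \eqref{eq:occupation} is therefore at least $C^{-1}$, and \eqref{eq:risk} gives
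\[
\|\hat x-x(1)\|_{L^{2}}\ge\frac{a\omega M}{C\sqrt{J}}\ge\frac{\delta\sqrt{d}}{C\omega^{3/2}}.
\]
This is the stated bound. For the last assertion, note that the minimum in the theorem equals $1$ when $L_{1}\ge d^{-1/6}$ and $N\le d^{1/3}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cao et~al.(2021)]{CLW}
Y.~Cao, J.~Lu and L.~Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. \emph{Communications in Mathematical Sciences}, 19, 2021. arXiv:2003.09906.

\bibitem[Chada et~al.(2023)]{CLPW}
N.~K. Chada, B.~Leimkuhler, D.~Paulin and P.~A. Whalley. Unbiased kinetic Langevin Monte Carlo with inexact gradients. arXiv:2311.05025, 2023.

\bibitem[Chen et~al.(2026a)]{CCLZa}
F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026a.

\bibitem[Chen et~al.(2026b)]{CCLZb}
F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026b.

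\bibitem[Chen et~al.(2026c)]{CCLZc}
F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026c.

\bibitem[Chen and Gatmiry(2023)]{CG}
Y.~Chen and K.~Gatmiry. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724, 2023.

\bibitem[Giles(2008)]{Giles}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56:607--617, 2008.

\bibitem[Gill and Levit(1995)]{GL}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Jikov et~al.(1994)]{JKO}
V.~V. Jikov, S.~M. Kozlov and O.~A. Oleinik. \emph{Homogenization of Differential Operators and Integral Functionals}. Springer, 1994.

\bibitem[Leli\`evre et~al.(2010)]{LRS}
T.~Leli\`evre, M.~Rousset and G.~Stoltz. \emph{Free Energy Computations: A Mathematical Perspective}. Imperial College Press, 2010.

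\bibitem[OpenAI(2026)]{OAI}
OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

\bibitem[Paulin and Whalley(2024)]{PW}
D.~Paulin and P.~A. Whalley. Correction to ``Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations''. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Pisier(1986)]{Pisier}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

\bibitem[Rhee and Glynn(2015)]{RG}
C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63:1026--1043, 2015.

\bibitem[Sanz-Serna and Zygalakis(2021)]{SSZ}
J.~M. Sanz-Serna and K.~C. Zygalakis. Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations. \emph{Journal of Machine Learning Research}, 22, 2021.

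\bibitem[Shen and Lee(2019)]{SL}
R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. In \emph{Advances in Neural Information Processing Systems}, volume 32, 2019.

\bibitem[Tropp(2012)]{Tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[van der Vaart and Wellner(1996)]{VW}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
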